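\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{On the local convergence of a higher-order extrapolation primal--dual interior-point method:\\ a proof without trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heeman and Forsgren proved that a primal--dual interior-point method with extrapolation steps of order~$p$ eventually needs no inner iterations and converges componentwise with any prescribed order $\kappa\in(1,p+1)$. Their proof constructs a family of trajectories by the implicit function theorem and estimates the distance from the extrapolated point to the barrier trajectory. We give a shorter proof of the same theorem in which no trajectory is constructed. The linear systems that define the step prescribe the Taylor coefficients of the residual along the extrapolation polynomial, so one application of Taylor's theorem bounds the new residual. This bound shows that the step is accepted, and linearizing at the solution gives the rates.

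\medskip\noindent
\textbf{Key words.} interior-point methods, higher-order extrapolation, residual estimates, componentwise convergence

\smallskip\noindent
\textbf{AMS subject classifications.} 65K05, 90C30, 90C51
\end{abstract}

\section{Introduction}

This work gives a simpler proof of the local convergence theorem of Heeman and Forsgren \cite[Theorem~5.1]{HF25} for a higher-order primal--dual interior-point method. The method applies to the problem
\begin{equation}\label{eq:nlp}
\begin{aligned}
\operatorname*{minimize}_{x\in\R^n}\quad & f(x)\\
\text{subject to}\quad & c_\cI(x)\ge 0,\\
& c_\cE(x)=0,
\end{aligned}
\end{equation}
where $\cI$ and $\cE$ partition $\{1,\dots,m\}$ and $f,c_1,\dots,c_m\colon\R^n\to\R$ are of class~$C^d$ with $d\ge3$.

\subsection{Notation}

A primal--dual point is written $w=(x,\lambda)\in\R^{n+m}$, and $[\cdot]_j$ selects a component or a set of components. The gradient of~$f$ is~$g$, the Jacobian of~$c$ is~$A$, and the Hessian in~$x$ of $f(x)-\lambda^Tc(x)$ is $H(x,\lambda)$. We put $C_\cI(x)=\operatorname{diag}(c_\cI(x))$ and $b=(0,e,0)\in\R^n\times\R^{|\cI|}\times\R^{|\cE|}$, where $e$ is the vector of ones. The norm is arbitrary but fixed, and $O$, $o$ and~$\Theta$ compare magnitudes as usual.

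A scalar sequence $s_k\to0$ has \emph{Q-order}~$\kappa$ if it is eventually nonzero and $|s_{k+1}|=\Theta(|s_k|^\kappa)$. It has \emph{R-order}~$\kappa$ if $|s_k|$ is bounded by a sequence of Q-order~$\kappa$.

\subsection{Interior-point methods}

Primal--dual interior-point methods approximately solve $F^\mu(w)=0$ for barrier parameters $\mu>0$ tending to zero, where
\[
F^\mu(w)\triangleq F(w)-\mu b,\qquad
F(w)\triangleq\begin{pmatrix} g(x)-A(x)^T\lambda\\ C_\cI(x)[\lambda]_\cI\\ c_\cE(x)\end{pmatrix}.
\]
The map~$F$ is of class~$C^{d-1}$ and vanishes at every Karush--Kuhn--Tucker (KKT) pair~$w^*$ of~\eqref{eq:nlp}. We denote its Jacobian by~$J_F$. If $J_F(w^*)$ is nonsingular, the zeros of~$F^\mu$ near~$w^*$ form the barrier trajectory \cite{FM68}, written $w^{w^*}(\mu)$ in~\cite{HF25}. The theorem mentions this curve only through its tangent $\dot w^{w^*}(0)$. Differentiating $F(w^{w^*}(\mu))=\mu b$ shows that the tangent is
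\begin{equation}\label{eq:v}
v\triangleq J_F(w^*)^{-1}b,
\end{equation}
and we work with this vector directly.

\subsection{Extrapolation methods}

Extrapolation along the barrier trajectory goes back to Fiacco and McCormick \cite{FM68}. Gould, Orban, Sartenaer and Toint \cite{GOST01,GOST02} showed that one Newton step per barrier parameter eventually suffices, with a componentwise order arbitrarily close to two. Armand and Benoist \cite{AB08} gave conditions under which the Newton iterates become tangent to the trajectory. Higher-order steps were analyzed by Dussault \cite{Dus05} for penalty methods and proposed by Espaas and Vassiliadis \cite{EV24} for primal--dual methods.

Heeman and Forsgren \cite{HF25} extended the result of~\cite{GOST01} to steps of any order, and theirs is the only proof of this extension that we know of. They construct a curve from the current iterate to the barrier trajectory and bound the error of its Taylor polynomial. Further expansions then carry this bound over to the residual, to the constraints and to the distance from~$w^*$.

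We instead substitute the polynomial into~$F^\mu$. The first $p$ derivatives of the composition are known from the definition of the step, and its value is exactly the quantity that the algorithm tests. Estimating the residual of a truncated series is a familiar device in higher-order methods for linear complementarity and semidefinite problems; see \cite{SWM98,MST26}. The step itself is a Chebyshev--Schr\"oder step, whose order $p+1$ for a fixed equation is classical; see \cite{Tra64}. Our contribution is to show that this device proves the whole theorem of~\cite{HF25} without the implicit function theorem or any solution of the perturbed problem.

Section~\ref{sec:residuals} states the assumptions and relates errors to residuals. Section~\ref{sec:step} defines the step and bounds its residual. The theorem is proved in section~\ref{sec:convergence}, and the two proofs are compared in section~\ref{sec:discussion}.

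\section{Residuals}\label{sec:residuals}

Fix a KKT pair $w^*=(x^*,\lambda^*)$ of~\eqref{eq:nlp}, and call an index~$i$ \emph{active} if $c_i(x^*)=0$. The assumptions are those of~\cite{HF25}.

\begin{assumption}[Linear independence]\label{as:licq}
The gradients $\nabla c_i(x^*)$ with $i$ active are linearly independent.
\end{assumption}

\begin{assumption}[Strict complementarity]\label{as:sc}
For every $i\in\cI$, $c_i(x^*)+[\lambda^*]_i>0$.
\end{assumption}

\begin{assumption}[Second-order sufficiency]\label{as:sosc}
The matrix $H(x^*,\lambda^*)$ is positive definite on the subspace orthogonal to all $\nabla c_i(x^*)$ with $i$ active.
\end{assumption}

The following lemma is standard, and the nonsingularity goes back to~\cite{FM68}. We include the proof for completeness.

\begin{lemma}\label{lem:linear}
Under Assumptions \ref{as:licq}--\ref{as:sosc}, there are a closed ball~$\cB$ of positive radius centered at~$w^*$ and a constant~$L$ such that, for all $w\in\cB$, $J_F(w)$ is nonsingular and
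\begin{equation}\label{eq:errorbound}
\norm{w-w^*}\le L\norm{F(w)}.
\end{equation}
Moreover, as $w\to w^*$,
\begin{equation}\label{eq:linear}
w-w^*=J_F(w^*)^{-1}F(w)+o(\norm{F(w)}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $J_F(w^*)(\xi,\eta)=0$. By strict complementarity, the last two block rows give $\nabla c_i(x^*)^T\xi=0$ for active~$i$ and $[\eta]_i=0$ for all other~$i$. The first block row is $H\xi=A^T\eta$, with $H$ and~$A$ evaluated at~$w^*$, so $\xi^TH\xi=\eta^TA\xi=0$. Hence $\xi=0$ by Assumption~\ref{as:sosc}, and then $\eta=0$ by Assumption~\ref{as:licq}.

Thus $J_F(w^*)$ is nonsingular, and the definition of the derivative gives
\[
J_F(w^*)^{-1}F(w)=w-w^*+o(\norm{w-w^*}).
\]
Choose $\cB$ so small that on it $J_F$ is nonsingular and the remainder has norm at most $\frac12\norm{w-w^*}$. Then \eqref{eq:errorbound} holds with $L=2\norm{J_F(w^*)^{-1}}$, and so the remainder is also $o(\norm{F(w)})$.
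\end{proof}

\section{Extrapolation step}\label{sec:step}

We first recall the step. Let $p\in\{1,\dots,d-2\}$, let $J_F(w)$ be nonsingular and let $r=F^\mu(w)$. Put $u=r/\norm{r}$, or $u=0$ if $r=0$. In \cite[section~4]{HF25}, the identity $F^\mu(z(\rho))=\rho u$ is differentiated $p$~times at $\rho=\norm{r}$, with $w$ in place of $z(\norm{r})$. The resulting equations are solved for the derivatives $a_1,\dots,a_p$ of~$z$, and the Taylor polynomial is evaluated at $\rho=0$.

To write this out, note that for every smooth curve~$z$ and $q=1,\dots,p$, the chain rule gives
\begin{equation}\label{eq:chain}
(F^\mu\circ z)^{(q)}=J_F(z)\,z^{(q)}+N_q\bigl(z,z',\dots,z^{(q-1)}\bigr).
\end{equation}
Here $N_1=0$, and $N_q$ is a fixed polynomial in $z',\dots,z^{(q-1)}$ and the partial derivatives of~$F$ at~$z$ of order at most~$q$. The equations for the step are therefore
\begin{equation}\label{eq:systems}
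\begin{aligned}
J_F(w)a_1&=u,\\
J_F(w)a_q+N_q(w,a_1,\dots,a_{q-1})&=0,\qquad q=2,\dots,p,
\end{aligned}
\end{equation}
and the extrapolated point is
\begin{equation}\label{eq:step}
w^p\triangleq P(-\norm{r}),\qquad\text{where}\qquad P(t)\triangleq w+\sum_{q=1}^p\frac{t^q}{q!}\,a_q.
\end{equation}
For $p=1$ this is the Newton iterate $w-J_F(w)^{-1}r$. The idea of the next proof is that \eqref{eq:chain} applies to the polynomial~$P$ itself.

\begin{lemma}\label{lem:step}
Let $J_F$ be nonsingular on a compact set~$\cB$. There is a constant~$M$ such that, for all $w\in\cB$ and all~$\mu$ for which $r=F^\mu(w)$ satisfies $\norm{r}\le1$,
\[
\norm{w^p-w}\le M\norm{r}\qquad\text{and}\qquad\norm{F^\mu(w^p)}\le M\norm{r}^{p+1}.
\]
\end{lemma}

\begin{proof}
Regard $w$ and~$u$ as independent variables. Solving \eqref{eq:systems} in order shows that each~$a_q$ is continuous in $(w,u)$. Since $F$ is of class~$C^{p+1}$, both $P'(t)$ and $(F^\mu\circ P)^{(p+1)}(t)=(F\circ P)^{(p+1)}(t)$ are continuous in $(w,u,t)$. Let $M$ bound their norms on the compact set $\cB\times\{\norm{u}\le1\}\times[-1,0]$. Integrating~$P'$ gives the first inequality.

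By \eqref{eq:chain} with $z=P$, the equations \eqref{eq:systems} say that the derivatives of $F^\mu\circ P$ of orders $1,\dots,p$ at $t=0$ are $u,0,\dots,0$. Taylor's theorem with integral remainder thus gives
\[
\norm{F^\mu(P(t))-(r+tu)}\le M|t|^{p+1},\qquad -1\le t\le0.
\]
At $t=-\norm{r}$ we have $r+tu=0$, which gives the second inequality.
\end{proof}

\section{Local convergence of extrapolation step}\label{sec:convergence}

The algorithm of~\cite{HF25}, run without a stopping criterion, is as follows. We write $w_k^p$ for the point \eqref{eq:step} obtained from $w=w_k$ and $\mu=\mu_k$.

\begin{algorithm}\label{alg}
Choose $p\in\{1,\dots,d-2\}$, $\kappa\in(1,p+1)$, $w_0\in\R^{n+m}$, $\mu_0>0$, and positive functions with $\epsilon(\mu)=\Theta(\mu)$ and $\varphi(\mu)=\Theta(\mu^\kappa)$ as $\mu\to0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Take $w_k^p$ as the trial point if $J_F(w_k)$ is nonsingular, and $w_k$ otherwise.
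\item Accept the trial point as $w_{k+1}$ if this choice satisfies
\begin{equation}\label{eq:test}
\norm{F^{\mu_k}(w_{k+1})}\le\epsilon(\mu_k).
\end{equation}
Otherwise, run an inner minimization method from the trial point to find a $w_{k+1}$ that does.
\item Set $\mu_{k+1}=\varphi(\mu_k)$.
\end{enumerate}
\end{algorithm}

It is understood that $\mu_k\to0$. This is used without being stated in \cite[proof of Lemma~3.1]{HF25}, and we show below that it cannot be dropped. The next result is \cite[Theorem~5.1]{HF25}, together with the strict feasibility obtained in that lemma.

\begin{theorem}\label{thm}
Let $w^*$ satisfy Assumptions \ref{as:licq}--\ref{as:sosc}, and let $v$ be given by~\eqref{eq:v}. Let $\{w_k\}$ be generated by Algorithm~\ref{alg}, with $\mu_k\to0$, and suppose that a subsequence converges to~$w^*$. Then the whole sequence converges to~$w^*$, and
\begin{equation}\label{eq:main}
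w_{k+1}-w^*=\mu_kv+o(\mu_k).
\end{equation}
For all large~$k$, the inner method is not used, $w_{k+1}=w_k^p$, and both $c_\cI(x_{k+1})$ and $[\lambda_{k+1}]_\cI$ are positive. Every component $[w_k-w^*]_j$ has R-order~$\kappa$, and it has Q-order~$\kappa$ if $[v]_j\ne0$.
\end{theorem}

\begin{proof}
Since $\mu_k=\Theta(\mu_{k-1}^\kappa)$ and $1<\kappa<p+1$, we have $\mu_k=O(\mu_{k-1})$ and $\mu_{k-1}^{p+1}=o(\mu_k)$. The test \eqref{eq:test} at iteration $k-1$ then shows that both $F(w_k)$ and $F^{\mu_k}(w_k)$ are $O(\mu_{k-1})$.

Let $\cB$ be the ball of Lemma~\ref{lem:linear} and let $\cK=\{k:w_k\in\cB\}$, which is infinite by hypothesis. As $k\to\infty$ in~$\cK$, \eqref{eq:errorbound} gives $w_k\to w^*$, and so Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:along}
w_k^p\to w^*\qquad\text{and}\qquad F^{\mu_k}(w_k^p)=O(\mu_{k-1}^{p+1})=o(\mu_k).
\end{equation}
As $\epsilon(\mu_k)=\Theta(\mu_k)$, for every large $k\in\cK$ the point $w_k^p$ passes the test and lies in~$\cB$. That is, $w_{k+1}=w_k^p$ and $k+1\in\cK$. Hence $\cK$ contains all large integers, and \eqref{eq:along} becomes
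\[
w_{k+1}\to w^*\qquad\text{and}\qquad F(w_{k+1})=\mu_kb+o(\mu_k)
\]
along the whole sequence. Substituting into \eqref{eq:linear} gives~\eqref{eq:main}.

By \eqref{eq:main}, $[w_{k+1}-w^*]_j$ is $O(\mu_k)$ for every~$j$, and $\Theta(\mu_k)$ if $[v]_j\ne0$. Both rates follow, because $\{\mu_k\}$ has Q-order~$\kappa$. Finally, for $i\in\cI$, the numbers $c_i(x_{k+1})$ and $[\lambda_{k+1}]_i$ have product $\mu_k+o(\mu_k)$, and their sum has a positive limit by Assumption~\ref{as:sc}. Both are therefore eventually positive.
\end{proof}

The condition $\mu_k\to0$ holds whenever $\mu_0$ is small enough, since $\varphi(\mu)\le\mu/2$ near zero. Without it the theorem is false, even for strictly decreasing~$\mu_k$. To see this, minimize $x+x^2$ subject to $x\ge0$, so that $F(x,\lambda)=(1+2x-\lambda,\,x\lambda)$ and $w^*=(0,1)$. Take the Euclidean norm, $p=1$, $\epsilon(\mu)=\mu$, $\varphi(\mu)=\min\{\mu^{3/2},(1+\mu)/2\}$ and $\mu_0=2$, which gives $\mu_k=1+2^{-k}$. The step from~$w^*$ leads to $(\mu_k,1+2\mu_k)$, whose residual has norm $2\mu_k^2>\epsilon(\mu_k)$, whereas $w^*$ itself passes the test. Thus $w_k\equiv w^*$ is an admissible run that calls the inner method at every iteration.

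\section{Discussion and future research}\label{sec:discussion}

The proof above shares with~\cite{HF25} the nonsingularity of $J_F(w^*)$, the bound $F^{\mu_k}(w_k)=O(\mu_{k-1})$ and the comparison of $\mu_{k-1}^{p+1}$ with~$\mu_k$. The following parts of that proof are no longer needed:
\begin{itemize}
\item the implicit function theorem and the family of curves built from it, with domains uniform in $\mu$ and~$r$ (Lemma~2.1 and Corollary~2.1 there);
\item the uniqueness argument that places the iterate on such a curve (Lemma~3.1 there);
\item the expansions of $F^\mu$ and of the constraints around the barrier trajectory, the expansion of the trajectory itself, and the separate feasibility estimates for active and inactive constraints (the same lemma).
\end{itemize}
The induction over shifted subsequences is replaced by the single implication $k\in\cK\Rightarrow k+1\in\cK$ for large~$k$, a capture argument of the kind familiar from gradient methods \cite{Ber99}.

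The step enters the proof only through the two inequalities of Lemma~\ref{lem:step}. Theorem~\ref{thm} therefore holds for any other step that satisfies them, which may help in analyzing inexact solutions of~\eqref{eq:systems}. Neither proof covers the endpoint $\kappa=p+1$. There the estimate in \eqref{eq:along} is only $O(\mu_k)$, and an analysis would have to track the constants in $\epsilon$ and~$\varphi$.

\end{document}
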